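# The Minimax Time of Multi-Level Networks: Highly Smooth Non-Convex Learning with Heterogeneous Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the time a network needs to find an $\epsilon$-stationary point of a non-convex objective with Lipschitz derivatives up to order $r\ge3$. Workers sample IID data, and their operating rates and symmetric communication delays are arbitrary. The result covers stochastic gradients with or without stochastic Hessian-vector products, and the lower bound holds for all randomized algorithms. The optimal algorithm is a multi-level method whose lower levels are accelerated and whose upper levels provably cannot be. As a result, the bottleneck can lie in the middle of the hierarchy. With Hessian-vector products, the optimal times on a path, a planar mesh and a three-dimensional mesh are $\epsilon^{-2}$, $\epsilon^{-16/9}$ and $\epsilon^{-5/3}$. The last equals the complexity with exact gradients. On every mesh, each additional level of communication gives a polynomial speed-up.

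## 1 Introduction

In a large training system, a worker can reach a few peers quickly and many peers slowly. Castiglia, Das, and Patterson (2021) modeled this by sub-networks whose hubs are joined in a graph, with workers that take gradient steps at different random rates. Their algorithm, Multi-Level Local SGD (MLL-SGD), averages often within sub-networks and rarely between them. In their experiments it outperforms single-level methods, even when the hub graph is a path.

These experiments raise a question that an upper bound for one algorithm cannot answer. How fast can such a network learn, and does the fastest method need the intermediate levels? If only the gradient is Lipschitz, it does not: mini-batch SGD on one well-chosen group of workers is nearly optimal (Tyurin & Richtárik, 2024). Smoother objectives behave differently even on one machine. With a Lipschitz third derivative, the exact-gradient complexity falls from $\epsilon^{-2}$ to $\epsilon^{-5/3}$, and no further smoothness improves it (Carmon et al., 2017; Zhou, 2026).

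We answer the question for every smoothness order $r\ge3$. For each accuracy $\delta\in[\epsilon,1]$, any algorithm must gather about $Q(\delta)$ batches of size $\sigma^2/\delta^2$, one after another. One algorithm meets all of these requirements at once. The function $Q$ is the minimum of two power laws, one accelerated and one not. Both regimes occur when $r\ge4$, or when Hessian-vector products are available.

We make three contributions. 1) We give a multi-level algorithm that uses $\tilde O(Q(\delta))$ batches of accuracy $\delta$, simultaneously for all $\delta$. 2) We prove a matching lower bound on every network. 3) We evaluate the resulting formula for two-level networks and for meshes, and we show that no fixed number of levels is optimal on any mesh.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm, Section 5 states the main theorem, and Section 6 applies it. Section 7 concludes. All proofs are in the appendix.

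## 2 Related Work

Hierarchical averaging has been studied by Lin et al. (2018), Zhou & Cong (2019), Castiglia et al. (2021) and Wang et al. (2022). Vogels et al. (2023) and Takezawa et al. (2026) refine the role of the communication graph. These works analyze particular algorithms. They do not show that every single-level algorithm is slower.

Our model follows the graph oracle framework of Woodworth et al. (2018). The closest result is that of Tyurin & Richtárik (2024), who treat arbitrary networks under a Lipschitz gradient. Our gathering time is a version of their equilibrium time. For convex problems with one communication level, Woodworth et al. (2021) find the minimax rate and also give a lower bound under a Lipschitz Hessian. Patel et al. (2022) study one level for non-convex problems with smooth sample losses.

On one machine, He (2024) obtains $\tilde O(\epsilon^{-3-1/r})$ stochastic gradients by extrapolation. Arjevani et al. (2020) show that $\epsilon^{-3}$ is optimal with stochastic Hessian-vector products. Zhou (2026) proves the deterministic $\epsilon^{-5/3}$ lower bound, and Zhang et al. (2026) treat randomized methods under a Lipschitz Hessian. The first three rates appear as extreme cases of our formula.

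Our proofs borrow several ideas. The algorithm uses:

- the "convex until proven guilty" principle of Carmon et al. (2017);
- the control of third derivatives by the Hessian, from Nesterov (2021);
- nested gradient tracking (Zhou et al., 2018) and dyadic partial sums (Dwork et al., 2010);
- fractional-order feedback with a constant phase margin (Bode, 1945).

The lower bound uses:

- the chains, quartic potential and random rotations of Carmon et al. (2020; 2021);
- the rarely informative oracle of Arjevani et al. (2023);
- the saturating couplings of Woodworth et al. (2021);
- quadratic blocks between non-convex terms, as in Zhou (2026).

## 3 System Model and Problem Formulation

A *network* has $N$ workers, with operating rates $p_i\in(0,1]$ and delays $d(i,j)\in\{0,1,\dots,\infty\}$. The delays are symmetric, vanish on the diagonal and obey the triangle inequality.

Time is slotted. An *event* is a pair $(i,k)$ of a worker and a slot, and $(j,k')\prec(i,k)$ means $k'+d(i,j)<k$. At each event the worker submits one query, which is answered independently with probability $p_i$. The query may be any function of a shared random seed and the outcomes of preceding events. After the last slot, the output may be any function of the seed and all outcomes. Local computation and message length are unrestricted.

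In the network of Castiglia et al. (2021), sub-networks communicate every $\tau$ slots and neighboring hubs every $q\tau$ slots. We represent it by $d(i,j)=\tau$ for distinct workers of one sub-network, and by $q\tau$ times the hub distance otherwise. The two conventions agree within a factor of three. Periodic exchanges deliver every message within these delays. Conversely, a periodic algorithm can be run under these delays by pausing at each exchange.

**Assumption 1.** *Fix an integer $r\ge3$. The objective $F:\mathbb R^n\to\mathbb R$ and the oracle satisfy the following.*

- *1a. The derivatives $\nabla F,\dots,\nabla^rF$ are $1$-Lipschitz in operator norm.*
- *1b. $F(0)-\inf F\le\Delta$.*
- *1c. A query $x$ returns, using fresh randomness, an unbiased estimate of $\nabla F(x)$ with variance at most $\sigma^2$, where $\sigma>0$.*
- *1d (optional). A query also contains a vector $v$ with $\|v\|\le1$, and also returns an unbiased estimate of $\nabla^2F(x)v$ with variance at most $\sigma^2$. In this case we take $\sigma\ge1$.*

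The constants in 1a are a normalization. Given Lipschitz constants for $\nabla F$ and $\nabla^rF$, one can rescale $x$ and $F$, and the Landau–Kolmogorov inequality bounds the intermediate orders. We treat both oracles together by setting

$$\chi=1/r\ \text{ without 1d},\qquad \chi=0\ \text{ with 1d}.$$

The *minimax time* $\mathcal T$ is the least number of slots in which some algorithm outputs $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$. This must hold in every dimension and for every objective and oracle satisfying Assumption 1.

The network enters our results through the *gathering time*

$$t_c(s)=\min\Big\{t\in\{1,2,\dots\}:\ t\sum_{j:\,d(c,j)\le t}p_j\ge s\Big\}.$$

Up to a constant, this is the time worker $c$ needs to collect $s$ samples. It is non-decreasing in $s$, and the definition gives

$$t_c(as)\le\lceil a\rceil\,t_c(s).\tag{1}$$

Let $\mathsf L=\log(N(2+\Delta)/\epsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\mathsf L$ and constants depending on $r$. We write $\nu(k)$ for the exponent of the largest power of two dividing $k$.

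## 4 Algorithm

One worker $c$, the *pivot*, holds the model. It uses the network through three requests:

- $\mathrm{Grad}(x;\delta)$ returns $\nabla F(x)$ with error at most $\delta$.
- $\mathrm{Hess}(x,v;\lambda)$ returns $\nabla^2F(x)v$ with error at most $\lambda\|v\|$.
- $\mathrm{Diff}(x,v;\lambda)$ returns $\nabla F(x+v)-\nabla F(x)$ with error at most $\lambda\|v\|$.

We call $\lambda$ the *resolution*. Resolution $\delta^{1-\chi}$ costs about as many samples as gradient accuracy $\delta$ (Lemma 1). Coarse requests are frequent and are served by nearby workers. Fine requests are rare and reach further into the network. No request waits for a slow worker.

Set

$$\mu=\epsilon^{2/3},\quad \rho=\sqrt\mu/200,\quad E=\rho^4,\quad M=\lceil30\Delta/E\rceil,\quad \Lambda=\lceil\log_2(35/\sqrt\mu)\rceil,$$

and let $I\ge0$ be the largest integer with $2^I\le\epsilon^{\chi-1/3}$.

**Algorithm 1.** Start at $x_0=0$. For epochs $k=0,\dots,M-1$:

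1. *Track the gradient.* If $2^I$ divides $k$, set $g_k=\mathrm{Grad}(x_k;\sqrt{\mu E}/(I+1))$. Otherwise let $k'=k-2^{\nu(k)}$ and set
$$g_k=g_{k'}+\mathrm{Diff}\Big(x_{k'},\,x_k-x_{k'};\ \frac{\sqrt{\mu E}}{2^{\nu(k)+1}\rho(I+1)}\Big).$$
2. *Try to finish.* Set $y_0=0$ and $b_0=g_k$. For $l=0,\dots,\Lambda-1$:
   - Set $v_l=\mathrm{Solve}(b_l)$ and $y_{l+1}=y_l+v_l$.
   - If $\sum_{l'\le l}\|v_{l'}\|>10\sqrt{E/\mu}$, go to step 3.
   - Set $b_{l+1}=b_l+\mathrm{Diff}(x_k+y_l,v_l;\mu/20)+2\mu v_l$.

   If $\|b_\Lambda\|\le\sqrt{\mu E}$, **return** $x_k+y_\Lambda$.
3. *Escape.* Draw $(w,u)$ as described below, and set $x_{k+1}=x_k+w\pm u$ with a fair random sign.

If no epoch returns, the output is $x_M$.

**The escape step.** Consider cubics $P(y)=\langle g,y\rangle+\frac12A[y,y]+\frac16S[y,y,y]$, with $A$ and $S$ symmetric. Call $P$ *consistent* with the epoch if:

- $\|g-g_k\|\le\sqrt{\mu E}$ and $\|A\|\le1$;
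- every answer to $\mathrm{Hess}(x_k,v;\lambda)$ is within $\lambda\|v\|$ of $Av$;
- every Diff answer in step 2 is within $\mu\|v_l\|/10$ of $\nabla P(y_{l+1})-\nabla P(y_l)$.

The consistent cubics form a convex set. Let $\mathcal W$ be the set of scalar multiples, of norm at most $\rho$, of the computed midpoints $\bar y_l=y_l+v_l/2$. The pivot draws $(w,u)$ from a distribution on $\mathcal W\times\{\|u\|\le\rho\}$ that minimizes

$$\sup_{P\text{ consistent}}\mathbb E\,P(w\pm u).\tag{2}$$

If no cubic is consistent, it takes $w=u=0$. This step makes no queries. Lemmas 4 and 5 show that whenever step 2 fails, the answers already received determine a random descent step.

**The linear solver.** Let $B=\nabla^2F(x_k)+2\mu\,\mathrm{Id}$. The routine $\mathrm{Solve}(b)$ approximates $-B^{-1}b$. It starts from $y=0$ and repeats $\Lambda$ times

$$y\leftarrow y+\mathrm{Pass}\big(b+\mathrm{Hess}(x_k,y;\mu/50)+2\mu y\big).$$

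The routine $\mathrm{Pass}(b)$ is a momentum method of fractional order. Put $\bar B=B/24$, $\kappa=24/\mu$ and $\gamma=1/\log_2\kappa$. Let $T=2^H$ be the least power of two with $T\ge3600\sqrt\kappa/\gamma^2$, and write $(1-z)^\gamma=\sum_ic_iz^i$. For $t=0,\dots,T-1$, Pass computes

$$Y_t=\sum_{i<t}(t-i)a_i,\qquad \hat b_t\approx b+\bar BY_t,\qquad a_t=-\sum_{i\le t}c_{t-i}\hat b_i.\tag{3}$$

It returns $\frac1{24T}\sum_{t<T}Y_t$.

To form $\hat b_t$, at each step $t\ge1$ Pass sets

$$U_t=\sum_{i=t-2^{\nu(t)}}^{t-1}a_i,\qquad V_t=\sum_{i=t-2^{\nu(t)}}^{t-1}(t-i)a_i.$$

It estimates $\bar BU_t$ and $\bar BV_t$ by two Hess requests of resolution $\gamma4^{-\nu(t)}/(40H)$, and stores the results. The binary expansion of $t$ gives

$$Y_t=\sum_{t'\ge1:\ 0\le t-t'<2^{\nu(t')}}\big[(t-t')U_{t'}+V_{t'}\big].\tag{4}$$

The vector $\hat b_t$ is $b$ plus the same combination of the stored estimates.

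## 5 Analysis

For $\delta\in(0,1]$, define a batch size and a number of rounds by

$$s(\delta)=1+\frac{\sigma^2}{\delta^2},\qquad Q(\delta)=\Delta\,\min\Big\{\frac{\delta^{1-\chi}}{\epsilon^{2}},\ \frac{\delta^{(1-\chi)/2}}{\epsilon^{5/3}}\Big\}.$$

**Theorem 1.** *For each $r\ge3$ there is a constant $C_r$ with the following property. If $\epsilon\le1/C_r$ and $\Delta\epsilon^{-1-\chi}\ge C_r\mathsf L^2$, then on every network*

$$\mathcal T=\tilde\Theta\Big(\min_{c}\ \sup_{\epsilon\le\delta\le1}\ Q(\delta)\,t_c\big(s(\delta)\big)\Big).\tag{5}$$

*Algorithm 1, run at a minimizing pivot, attains this time.*

The factor $Q$ depends only on the learning problem, and the function $t_c$ only on the network. The hidden factors do not depend on $\sigma$, the rates or the delays. The rates may be arbitrarily small, whereas the guarantee for MLL-SGD requires $p_i>2-\sqrt2$.

The two ends of the range in (5) give familiar quantities. At $\delta=1$ we have $Q=\Delta\epsilon^{-5/3}$, the complexity with exact gradients. At $\delta=\epsilon$ we have $Q=\Delta\epsilon^{-1-\chi}$. For $\chi=1/r$, this is the complexity with exact derivatives up to order $r$ (Carmon et al., 2020). So full-size batches are needed only as often as an optimal tensor method takes a step. For one worker of unit rate and $\sigma=1$, the time is $\tilde\Theta(\Delta\epsilon^{-3-\chi})$.

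Between the ends, $Q$ changes slope at resolution $\lambda=\mu$. Above it, the number of rounds is proportional to $\sqrt\lambda$, as for an accelerated method. Below it, the number is proportional to $\lambda$, as for gradient descent. The lower bound shows that this second regime cannot be accelerated.

The order of the minimum and the supremum in (5) also matters. In a heterogeneous network, small batches may be cheapest in one place and large batches in another. The theorem shows that moving the model between such places gains at most a polylogarithmic factor over the best fixed pivot.

## 6 Examples

We evaluate (5) with $\Delta=\sigma=1$, under the hypotheses of Theorem 1. Write $\bar Q(s)=Q(s^{-1/2})$.

We begin with the two-level network used in most experiments of Castiglia et al. (2021).

**Corollary 1.** *Suppose $D$ hubs form a complete graph. Suppose each sub-network has total rate $\mathsf P$ and contains a worker of rate $1$, and that $\mathsf Pq\tau\le\epsilon^{-2}$. Then*

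$$\mathcal T=\tilde\Theta\Big(\tau\,\bar Q(\tau)+q\tau\,\bar Q(\mathsf Pq\tau)+\frac{\epsilon^{-3-\chi}}{D\mathsf P}\Big).$$

The three terms are the costs of sub-network rounds, hub rounds and sampling. If the hubs only relay messages every $q\tau$ slots, the first term becomes $q\tau\,\bar Q(q\tau)$. This exceeds the second term by a factor between $\mathsf P^{(1-\chi)/4}$ and $\mathsf P^{(1-\chi)/2}$. Whenever hub rounds are the bottleneck, communication inside sub-networks therefore gives a polynomial gain over every algorithm without it.

Next we ask how many levels are useful. An *$h$-level hierarchy* consists of $h$ nested partitions of the workers and periods $\tau_1\le\dots\le\tau_h$, where each level-$l$ group has diameter at most $\tau_l$. It defines a slower network. The delay between two distinct workers is the period of their first common group, or $\infty$ if there is none. Let $\mathcal T_h$ be the least minimax time over all such hierarchies. This allows any grouping, any periods and any algorithm.

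**Theorem 2.** *Consider the $m$-dimensional mesh of side $\lceil1/\epsilon\rceil$, with unit rates and unit delay per edge. Then $\mathcal T=\tilde\Theta(\epsilon^{-e_\infty})$, where*

$$e_\infty=\max\Big\{\frac53,\ \ \frac43+\frac{4}{3(1-\chi)(m+1)},\ \ 1+\chi+\frac2{m+1}\Big\}.\tag{6}$$

*Moreover $\mathcal T_h=\tilde\Theta(\epsilon^{-e_h})$, where the exponents $e_h$ are given in (13) and satisfy*

$$3+\chi=e_0>e_1>e_2>\cdots,\qquad e_h\to e_\infty.$$

*The hidden constants may also depend on $m$.*

Some values of the exponent are listed below. The first row is due to Tyurin & Richtárik (2024).

| Setting | Path | Planar mesh | 3D mesh |
|---|---|---|---|
| Lipschitz gradient only | $3$ | $8/3$ | $5/2$ |
| Gradients, $r=3$ | $7/3$ | $2$ | $11/6$ |
| Gradients, $r=5$ | $11/5$ | $17/9$ | $7/4$ |
| Hessian-vector products, best single level | $47/21$ | $67/33$ | $29/15$ |
| Hessian-vector products, unrestricted | $2$ | $16/9$ | $5/3$ |

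With gradients alone, $r\ge4$ and $m\in\{2,3\}$, the middle term of (6) is strictly the largest. The running time is then set by groups of intermediate size. Making only the shortest or only the longest exchanges faster does not improve the exponent.

## 7 Conclusion

We have found the minimax time of highly smooth non-convex learning on every network with fixed rates and symmetric delays. Multi-level communication is necessary to attain it, even with IID data.

The result concerns queries and delays in unrestricted dimension, with a fresh sample for each query. We have not optimized the logarithmic factors or bounded the arithmetic cost of solving (2). The upper bound assumes uniformly bounded variance, which is the case $\beta=0$ of Castiglia et al. (2021). Bandwidth limits and non-IID data are not treated.

## A Proof of Theorem 1

Section A.1 implements the requests. Sections A.2 and A.3 contain the lemmas for the upper and lower bounds, and Section A.4 combines them. The letter $C$ denotes constants that depend only on $r$.

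### A.1 Preliminaries

**Lemma 1.** *Let $\delta\in(0,1]$, $\lambda=\delta^{1-\chi}$ and $\phi\in(0,1/2)$. Each of $\mathrm{Grad}(x;\delta)$, $\mathrm{Hess}(x,v;\lambda)$ and $\mathrm{Diff}(x,v;\lambda)$ can be served in $O(t_c(s(\delta))\log(1/\phi))$ slots, with failure probability at most $\phi$.*

*Proof.* Let $s=100s(\delta)$ and $t=t_c(s)$. The pivot sends $x$ to all workers within delay $t$. They query $x$ for $t$ slots and report back, for a total of $3t$ slots.

The number of answers is a sum of independent Bernoulli variables with mean at least $s$. By Chebyshev's inequality, it is below $s/2$ with probability at most $4/s$. Otherwise, the average answer has error above $\delta/3$ with probability at most $18\sigma^2/(s\delta^2)$. So the average is within $\delta/3$ with probability at least $3/4$.

Repeat this $O(\log(1/\phi))$ times, and return an average that lies within $2\delta/3$ of more than half of the averages (Nemirovski & Yudin, 1983). With probability $1-\phi$, a majority are within $\delta/3$ of the truth. Such an average then exists and has error at most $\delta$. With (1), this serves Grad.

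Under 1d, the same procedure serves Hess. For Diff, each worker queries the direction $v/\|v\|$ at a fresh uniform point of $[x,x+v]$ and multiplies by $\|v\|$. This estimate is unbiased, with variance at most $(\sigma^2+1)\|v\|^2\le2\sigma^2\|v\|^2$.

Without 1d, let $\varphi(t)=\nabla F(x+tv/\|v\|)$, so that $\varphi^{(r-1)}$ is $1$-Lipschitz. Estimate $\varphi$ to accuracy $a^r$ at $r$ equally spaced points of $[0,a]$. Let $\hat\varphi$ be the interpolating polynomial of degree at most $r-1$.

On $[0,a]$, the Taylor polynomial of degree $r-1$ is within $a^r$ of $\varphi$, and its derivative is within $a^{r-1}$ of $\varphi'$. It differs from $\hat\varphi$ by at most $2a^r$ at the nodes. Lagrange's formula therefore gives $\|\hat\varphi'-\varphi'\|\le Ca^{r-1}$ on $[0,a]$, where we take $C\ge2$.

Choose $a$ so that $Ca^{r-1}=\lambda$. Then $a^r=\Theta(\delta)$. Answer Hess by $\|v\|\hat\varphi'(0)$. If $\|v\|\le a$, answer Diff by $\hat\varphi(\|v\|)-\hat\varphi(0)$. If $\|v\|>a$, subtract two gradient estimates of accuracy $a^r$, which has error at most $2a^r\le\lambda\|v\|$. ∎

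### A.2 Lemmas for the Upper Bound

In Lemmas 2 and 3, $A$ is *any* symmetric matrix with spectrum in $[-\mu,1]$ for which the Hess answers meet their error bounds. It need not be the true Hessian. We put

$$B=A+2\mu\,\mathrm{Id},\qquad \|y\|_B^2=\langle y,By\rangle,\qquad \|b\|_*^2=\langle b,B^{-1}b\rangle.$$

The spectrum of $B$ lies in $[\mu,3]$, and that of $\bar B=B/24$ lies in $[1/\kappa,1/8]$.

**Lemma 2.** $\|b+B\,\mathrm{Pass}(b)\|\le\|b\|/4$.

*Proof.* Let $e_t=\hat b_t-b-\bar BY_t$. For sequences, $\|\cdot\|_2$ denotes the $\ell^2$ norm over $0\le t<T$.

*The estimation error.* Put $\theta=\gamma/(40H)$. In (4), a term with $\nu(t')=j$ contributes an error of at most

$$2\theta\,2^{-j}\sum_{i=t'-2^j}^{t'-1}\|a_i\|.$$

This term is used for at most $2^j$ values of $t$. For fixed $j$, the summation intervals are disjoint, and each $t$ uses at most one of them. By Cauchy–Schwarz, the errors with a given $j$ have $\ell^2$ norm at most $2\theta\|a\|_2$. There are $H$ values of $j$. Also $\|a\|_2\le2\|\hat b\|_2$, because $\sum_i|c_i|=2$. Hence

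$$\|e\|_2\le4H\theta\|\hat b\|_2=\tfrac{\gamma}{10}\|\hat b\|_2.\tag{7}$$

*A bound on the unit disc.* Let $\alpha=2-\gamma$, and note that $\gamma\le1/4$. We claim that, for $0<\lambda\le1/8$ and $|z|\le1$,

$$|(1-z)^\alpha+\lambda z|\ge\tfrac\gamma5\big(|1-z|^\alpha+\lambda\big).\tag{8}$$

If $|1-z|^\alpha\ge2\lambda$, the triangle inequality gives (8) with constant $1/3$. Otherwise $|1-z|<1/2$, so $|z|>1/2$ and $|\arg z|\le\pi/6$. For real $z$ both terms are then non-negative, and (8) is clear.

By symmetry, suppose $\operatorname{Im}z>0$. Let $\omega$ and $\omega'$ be the angles at $0$ and $1$ of the triangle with vertices $0,1,z$. Since $|z|\le1$, the angle $\omega'$ is at most the angle at $z$, so $\omega+2\omega'\le\pi$. The angle between $\lambda z$ and $(1-z)^\alpha$ is therefore

$$\omega+\alpha\omega'\le\pi-\tfrac\gamma2(\pi-\omega)\le\pi-\tfrac{5\pi\gamma}{12}.$$

Projecting both terms onto their bisector bounds the left side of (8) below by $(|1-z|^\alpha+\lambda/2)\sin(5\pi\gamma/24)$. Since this sine is at least $5\gamma/12$, (8) follows.

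*The residual.* In terms of generating functions modulo $z^T$, recursion (3) reads $Y(z)=-z(1-z)^{-\alpha}\hat b(z)$. Therefore

$$\big((1-z)^\alpha+z\bar B\big)\hat b(z)=(1-z)^{\alpha-1}b+(1-z)^\alpha e(z).$$

Diagonalize $\bar B$ and divide. By (8), the resulting multipliers are analytic in the disc. The multiplier of $e$ is bounded by $5/\gamma$. The multiplier of $b$ is bounded by $\frac5\gamma\min\{|1-z|^{-1},\kappa^{1/\alpha}\}$.

Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$, this minimum has mean square at most $\kappa^{1/\alpha}\le2\sqrt\kappa$ on the unit circle. Parseval's identity gives

$$\|\hat b\|_2\le\tfrac5\gamma\big(\sqrt2\,\kappa^{1/4}\|b\|+\|e\|_2\big).$$

With (7), we obtain $\|\hat b-e\|_2\le15\kappa^{1/4}\|b\|/\gamma$. The vector $b+B\,\mathrm{Pass}(b)$ is the average of the $T$ vectors $\hat b_t-e_t$. Its norm is at most $\|\hat b-e\|_2/\sqrt T\le\|b\|/4$. ∎

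**Lemma 3.** *If $v=\mathrm{Solve}(b)$, then $\|b+Bv\|_*\le0.1\|b\|_*$. In particular, $0.9\|b\|_*\le\|v\|_B\le1.1\|b\|_*$.*

*Proof.* Let $R=\|b+By\|$ at the current iterate. Then $\mu\|y\|\le R+\sqrt\mu\|b\|_*$. The input to Pass differs from $b+By$ by at most $\mu\|y\|/50$. By Lemma 2, the next residual is at most

$$\frac R4+\frac54\cdot\frac{\mu\|y\|}{50}\le\frac R2+\frac{\sqrt\mu\,\|b\|_*}{40}.$$

After $\Lambda$ repetitions the residual is at most $2^{-\Lambda}\|b\|+\sqrt\mu\|b\|_*/20$. Since $\|b\|\le\sqrt3\|b\|_*$, this is at most $\sqrt\mu\|b\|_*/10$. Finally, $\|\cdot\|_*\le\|\cdot\|/\sqrt\mu$. ∎

Call a cubic $P$ *flat* if, for all $w\in\mathcal W$ and $\|u\|\le\rho$,

$$\tfrac12\big(P(w+u)+P(w-u)\big)=P(w)+\tfrac12(A+S[w])[u,u]\ge-E.\tag{9}$$

**Lemma 4.** *If some consistent cubic is flat, then the epoch returns in step 2.*

*Proof.* Fix such a cubic. Taking $w=0$ in (9) shows that the eigenvalues of $A$ are at least $-2\rho^2\ge-\mu$. So Lemma 3 applies with this $A$.

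Taking $u=0$, and using $P(w)+P(-w)=A[w,w]$, gives

$$-E\le P(w)\le E+\|w\|_B^2\qquad(w\in\mathcal W).\tag{10}$$

Since $\sqrt{E/\mu}=\rho/200$, every multiple $w$ of a computed midpoint with $\|w\|_B\le100\sqrt E$ lies in $\mathcal W$.

*The initial residual is small.* Suppose $b_0\ne0$, and let $w=\sqrt E\,v_0/\|v_0\|_B$. This is a multiple of $\bar y_0$. We have

$$12\langle g,w\rangle=8\big(P(w)-P(-w)\big)-\big(P(2w)-P(-2w)\big).$$

By (10), $|\langle g,w\rangle|\le2.5E$, and consistency then gives $|\langle b_0,w\rangle|\le3.5E$. On the other hand, Lemma 3 gives

$$|\langle b_0,w\rangle|\ge\sqrt E\,\big(\|v_0\|_B-\|b_0+Bv_0\|_*\big)\ge0.8\sqrt E\,\|b_0\|_*.$$

Hence $\|b_0\|_*\le4.5\sqrt E$.

*The residual contracts.* Suppose $\|b_{l'}\|_*\le2^{-l'}\|b_0\|_*$ for all $l'\le l$. Lemma 3 gives $\sum_{l'\le l}\|v_{l'}\|_B\le9.9\sqrt E$. So the length test is passed, and $\pm10\bar y_l\in\mathcal W$.

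Apply (9) and (10) at $w=\pm10\bar y_l$. They show that the eigenvalues of $A\pm10S[\bar y_l]$ are at least $-2(10^4+2)\rho^2\ge-\mu$. Thus

$$-B/10\preceq S[\bar y_l]\preceq B/10.$$

Since $P$ is cubic, $\nabla P(y_{l+1})-\nabla P(y_l)=(A+S[\bar y_l])v_l$. Consistency gives

$$b_{l+1}=(b_l+Bv_l)+S[\bar y_l]v_l+e,\qquad\|e\|\le\mu\|v_l\|/10.$$

The three terms have $\|\cdot\|_*$-norms at most $0.1$, $0.11$ and $0.11$ times $\|b_l\|_*$. So $\|b_{l+1}\|_*\le\|b_l\|_*/2$, which completes the induction.

Finally, $\|b_\Lambda\|\le4.5\sqrt{3E}\,2^{-\Lambda}\le\sqrt{\mu E}$, so the epoch returns. ∎

**Lemma 5.** *Suppose all requests meet their error bounds. A point returned in step 2 is $\epsilon$-stationary. An escape step satisfies $\mathbb E\,F(x_{k+1})\le F(x_k)-E/3$, conditionally on everything before it.*

*Proof.* Each escape step has length at most $2\rho$. So each request in step 1 has error at most $\sqrt{\mu E}/(I+1)$. The vector $g_k$ is a telescoping sum of at most $I+1$ such answers. Hence $\|g_k-\nabla F(x_k)\|\le\sqrt{\mu E}$.

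If the epoch returns, then $\sum_l\|v_l\|\le10\sqrt{E/\mu}$, and

$$\|\nabla F(x_k+y_\Lambda)\|\le\|b_\Lambda\|+\sqrt{\mu E}+\Big(2\mu+\frac\mu{20}\Big)\sum_l\|v_l\|\le23\sqrt{\mu E}\le\epsilon.$$

Otherwise, let $P_F$ be the cubic Taylor polynomial of $F(x_k+\cdot)-F(x_k)$. On the ball of radius $\rho$, its Hessian is within $\rho^2/2\le\mu/20$ of the true one. All Diff requests of step 2 lie in this ball, so $P_F$ is consistent. By Lemma 4, no consistent cubic is flat.

The payoff in (2) is bilinear in $P$ and the first three moments of the step. These moments range over a compact convex set, and the consistent cubics form a convex set. For a bilinear payoff on two convex sets, one of them compact, the minimum and the supremum may be exchanged (Sion, 1958). The value of (2) is therefore at most $-E$.

In particular, $\mathbb E\,P_F(w\pm u)\le-E$. The Taylor remainder is at most $(2\rho)^4/24=2E/3$. ∎

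### A.3 Lemmas for the Lower Bound

We build one chain of coordinates whose couplings have all strengths, interleaved in dyadic order. Apart from $r$, $\chi$, $\nu$, $s$ and the network, the notation here is separate from that of the algorithm.

**Saturation.** Fix a smooth odd function $\psi$ that is the identity on $[-1,1]$, concave and non-decreasing on $[0,\infty)$, and constant on $[2,\infty)$. Put $\psi_R(t)=R\psi(t/R)$ and $\Psi_R(t)=\int_0^t\psi_R$. Then

$$0\le\psi_R'\le1,\qquad |\psi_R^{(j)}|\le CR^{1-j}\quad(0\le j\le r+1),\qquad |\psi_R(t)|\ge\min\{|t|,R\}.$$

By concavity, $|\psi_R(t)|$ is non-decreasing in $R$.

**Scales.** Let $\eta\in(0,1/8]$, $\ell=\eta^{1/3}$ and $R=1/\ell$. Let $I\ge0$ and $J\ge1$ be the largest integers with

$$2^I\ell\le\eta^\chi,\qquad J2^{J-1}\ell\le1.$$

There are $M$ blocks of $W=2^J$ coordinates, where $M$ is a power of two. Put $n_0=MW$. Block $k$ has length scale

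$$\ell_k=\ell\max_{1\le k'\le M}2^{\min\{\nu(k'),I\}-|k-k'|}.$$

Neighboring scales differ by a factor of at most two. Moreover,

$$\ell\,2^{\min\{\nu(k),I\}}\le\ell_k\le\eta^\chi,\qquad \sum_k\ell_k\le3\ell M(I+1).$$

Within a block, let $h_i=2^{\nu(i)+1}/(JW)$ for $1\le i<W$. These numbers sum to one. Let $w_0=w_{W-1}=1$, and let $w_i=h_i+h_{i+1}$ for the other $i$. Then $\sum_iw_i\le4$.

**The chain.** For $z=(z_{k,i})$, with $1\le k\le M$ and $0\le i<W$, define

$$\xi_{k,i}=\frac{z_{k,i}}{\ell_k\sqrt{w_i}},\qquad\alpha_k=\xi_{k,0},\qquad\beta_k=\xi_{k,W-1},\qquad\beta_0=1.$$

Let $\varrho(\lambda)=\lambda^{\chi/(1-\chi)}$, and set

$$R_k=\frac{\varrho(\eta/\ell_k)}{\ell_k},\qquad R_i'=\frac{\varrho(\ell^2/h_i^2)}{\ell\sqrt{h_i}}.$$

From $\ell\le\ell_k\le\eta^\chi$ we get $1\le R_k\le R$. From $\chi\le1/3$ we get $R_i'\ge1$.

Define $\Upsilon$ by $\Upsilon(0)=0$ and $\Upsilon'=100\,\psi_R^2(\psi_R-1)$. The hard function is

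$$f(z)=\eta\sum_{k=1}^M\ell_k\Big[\Upsilon(\alpha_k)+\Upsilon(\beta_k)-\psi_{R_k}(\beta_{k-1})\psi_{R_k}(\alpha_k)+\sum_{i=1}^{W-1}\frac{\Psi_{R_i'}(\xi_{k,i-1}-\xi_{k,i})}{h_i}\Big].$$

We call the product terms *links* and the $\Psi$ terms *springs*. Springs force the accelerated part of $Q$, and links force the other part.

**Types.** Number the coordinates $a=1,\dots,n_0$ lexicographically. Coordinate $(k,i)$ has type $j(a)=\min\{\nu(kW+i),I+J\}$. Put

$$\lambda_j=\begin{cases}\ell^2J^24^{J-1-j},&0\le j<J,\\ \ell^22^{J-j},&J\le j\le I+J,\end{cases}\qquad \delta_j=\lambda_j^{1/(1-\chi)},\qquad s_j=s(\delta_j).$$

The $\lambda_j$ are at most one and non-increasing, so the $s_j$ are non-decreasing.

**Lemma 6.**

*(a) The gradient of $f$ is bounded, and $\|\nabla^jf\|\le C$ for $2\le j\le r+1$.*

*(b) $f(0)=0$ and $\inf f\ge-C\eta^{4/3}M(I+1)$.*

*(c) Suppose $z$ and $\dot z$ vanish from coordinate $a$ onward, and $\|\dot z\|\le1$. Then $\nabla f(z)$ and $\nabla^2f(z)\dot z$ vanish after coordinate $a$. Their $a$-th entries are at most $C\delta_{j(a)}$ and $C\lambda_{j(a)}$ in absolute value.*

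*Proof.* (a) Let $1\le j\le r+1$. The $j$-th derivative of an $\Upsilon$ term is at most $C\eta\ell_k^{1-j}R^{4-j}\le C$.

The $j$-th derivative of link $k$ is at most

$$C\eta\ell_k^{1-j}R_k^{2-j}=C\lambda\varrho(\lambda)^{2-j},\qquad\lambda=\eta/\ell_k.$$

The linear form $\xi_{k,i-1}-\xi_{k,i}$ has norm at most $2/(\ell_k\sqrt{h_i})$. So the $j$-th derivative of spring $i$ is at most

$$C\eta\ell_k^{1-j}h_i^{-1-j/2}(R_i')^{2-j}\le C\lambda\varrho(\lambda)^{2-j},\qquad\lambda=\ell^2/h_i^2.$$

In both cases $\lambda\le1$, and hence $\lambda\varrho(\lambda)^{2-j}\le1$.

Each term involves at most two coordinates, and each coordinate appears in at most three terms. For $j\ge2$, the $j$-th derivative of $f$ along any unit vector is therefore at most $C$. This bounds the operator norm, because the tensor is symmetric.

(b) Springs are non-negative, and

$$|\psi_{R_k}(\beta)\psi_{R_k}(\alpha)|\le\tfrac12\psi_R(\beta)^2+\tfrac12\psi_R(\alpha)^2.$$

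Since $\ell_k\le2\ell_{k-1}$, it suffices to show that $\Upsilon-\psi_R^2\ge-C$. As $R\ge2$, this function is a fixed polynomial on $[-2,2]$. Outside that interval, its derivative has the sign of its argument. The bound on $\sum_k\ell_k$ now gives (b).

(c) Every term has zero gradient when all its arguments vanish. So for such $z$, the partial derivatives after coordinate $a$ vanish. The $a$-th comes only from the link or spring entering $a$, whose parameter $\lambda$ is at most $\lambda_{j(a)}$. The same holds along the line $z+t\dot z$. Now apply the bounds from (a) with $j=1,2$, noting that $\lambda\varrho(\lambda)=\lambda^{1/(1-\chi)}$. ∎

**Lemma 7.** *There is $\omega\in(0,1]$ such that $\|\nabla f(z)+\omega z\|>\eta/200$ whenever $|z_{n_0}|<\ell/2$.*

*Proof.* We first show that $\|\nabla f(z)\|\le\eta/100$ implies $\beta_M\ge1/2$. Define

$$\theta_{k,i}=\frac{\psi_{R_i'}(\xi_{k,i-1}-\xi_{k,i})}{h_i},\qquad X_k=\psi_{R_k}(\beta_{k-1})\psi_{R_k}'(\alpha_k),\qquad Y_k=\frac{\ell_{k+1}}{\ell_k}\psi_{R_{k+1}}'(\beta_k)\psi_{R_{k+1}}(\alpha_{k+1}),$$

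with $Y_M=0$. The quantities $\sqrt{w_i}\,\eta^{-1}\partial f/\partial z_{k,i}$ at the first, interior and last coordinates of block $k$ equal

$$\Upsilon'(\alpha_k)-X_k+\theta_{k,1},\qquad\theta_{k,i+1}-\theta_{k,i},\qquad\Upsilon'(\beta_k)-Y_k-\theta_{k,W-1}.$$

By Cauchy–Schwarz, their absolute values sum to at most $1/50$ over the block. Telescoping gives, for every $k$ and $i$,

$$|\Upsilon'(\alpha_k)-X_k+\theta_{k,i}|\le\tfrac1{50},\qquad|\Upsilon'(\beta_k)-Y_k-\theta_{k,i}|\le\tfrac1{50}.\tag{11}$$

*No endpoint is very negative.* Let $-u_0$ be the minimum of $0$ and all $\alpha_k,\beta_k$, and let $u=\psi_R(u_0)$. Then $X_k\ge-u$ and $Y_k\ge-2u$ for all $k$.

Suppose $u_0>0$. If the minimum is attained at $\alpha_k$, then $\alpha_k\le\beta_k$, so some $\theta_{k,i}\le0$. If it is attained at $\beta_k$, then some $\theta_{k,i}\ge0$. In either case, (11) gives $\Upsilon'(-u_0)\ge-2u-1/50$. Thus $100u^2\le2u+1/50$, and so $u<1/30$.

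It follows that $u_0=u<1/30$, and that $Y_k\ge-1/15$ for all $k$.

*Large values propagate.* Suppose $\beta_{k-1}\ge1/2$ and $\beta_k<1/2$. Since $\Upsilon'\le0$ on $(-\infty,1]$, the second inequality in (11) gives

$$\theta_{k,i}\le\tfrac1{15}+\tfrac1{50}<\tfrac1{10}\qquad\text{for all }i.$$

Hence $\xi_{k,i-1}-\xi_{k,i}<h_i/10$. Summing over $i$ gives $\alpha_k<\beta_k+1/10<1$. So $|\alpha_k|<1$, which implies $X_k\ge1/2$ and $\Upsilon'(\alpha_k)\le0$. The first inequality in (11) now gives $\theta_{k,i}\ge1/2-1/50$, a contradiction.

Since $\beta_0=1$, we conclude that $\beta_M\ge1/2$. Therefore $\|\nabla f(z)\|>\eta/100$ whenever $|z_{n_0}|<\ell/2$.

*Adding the regularizer.* We have $t\Upsilon'(t)\ge|t|-C$ and $t\psi_{R_i'}(t)/h_i\ge|t|-1$. The links contribute a bounded amount to $\langle\nabla f(z),z\rangle$. Block $k$ of $z$ has norm at most $2\ell_k(|\alpha_k|+\sum_i|\xi_{k,i-1}-\xi_{k,i}|)$. So for some finite $Z>0$,

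$$\langle\nabla f(z),z\rangle\ge\tfrac\eta2\|z\|-\tfrac\eta4Z.$$

If $\|z\|\ge Z$, then $\|\nabla f(z)+\omega z\|\ge\eta/4$ for every $\omega\ge0$. For $\|z\|<Z$, the choice $\omega=\min\{1,\eta/(200Z)\}$ gives the claim. ∎

Give each event an independent uniform mark in $[0,1]$. An event is *$j$-lucky* if its query is answered and its mark is at most $1/s_j$. A *lucky chain* is a sequence of events $\mathsf v_1\prec\dots\prec\mathsf v_l$, with $l\le n_0$, in which each $\mathsf v_a$ is $j(a)$-lucky.

Let $\Gamma$ be the least power of two with $\Gamma!\ge10Nn_0$, and put

$$\Phi=\min_c\max_j2^{-j}t_c(s_j).$$

**Lemma 8.** *Suppose $M\ge2^I\Gamma$ and $K\le n_0\Phi/(8\Gamma)$. With probability at least $0.9$, the first $K$ slots contain no lucky chain of length $n_0$.*

*Proof.* Slots increase strictly along a chain, so we may assume $K\ge n_0$. Then $\Phi\ge8$.

For each worker $c$, let $j_c$ maximize $2^{-j}t_c(s_j)$, and put $t_c^\circ=\lceil t_c(s_{j_c})/8\rceil$. A *box* at $c$ consists of the workers within delay $2t_c^\circ$ of $c$, during the slots $bt_c^\circ+1,\dots,(b+2)t_c^\circ$. Here $b$ is an integer with $0\le b<K/t_c^\circ$. Since $t_c^\circ\ge\Phi/8$, there are at most $Nn_0$ boxes.

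We have $2t_c^\circ<t_c(s_{j_c})$. So the expected number of $j_c$-lucky events in a box at $c$ is less than one. By independence, the box contains $\Gamma$ of them with probability at most $1/\Gamma!$. With probability at least $0.9$, no box does.

Now suppose a lucky chain of length $n_0$ exists. Halve it repeatedly, always keeping the half with the smaller difference between its last and first slots. The retained subchain of length $2^a$ has duration at most $K2^a/n_0$. The process ends at a single event, at some worker $c$.

The retained subchain of length $2^{j_c}\Gamma\le n_0$ has duration at most $2^{j_c}\Phi/8\le t_c^\circ$. All its other events are comparable with that single event, so their workers are within delay $t_c^\circ$ of $c$. Thus the subchain lies in a box at $c$. It contains $\Gamma$ indices of type at least $j_c$, and the corresponding events are $j_c$-lucky. So some box contains $\Gamma$ such events. ∎

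### A.4 Proof of Theorem 1

**Upper bound.** We use the parameters of Section 4. The number of requests is polynomial in $(2+\Delta)/\epsilon$. Choose $\phi$ in Lemma 1 so that they all succeed with probability at least $0.9$.

Compare the run with one in which every inaccurate answer is replaced by the exact value. The two runs coincide with probability at least $0.9$. In the second run, Lemma 5 and Assumption 1b bound the expected number of escape steps by $3\Delta/E$. By Markov's inequality, all $M$ epochs escape with probability at most $0.1$. So Algorithm 1 succeeds with probability at least $0.8$.

To bound the time, note that $M=\Theta(\Delta\mu/\epsilon^2)$. With $\lambda=\delta^{1-\chi}$, we have

$$Q(\delta)=\Theta\big(M\min\{\lambda/\mu,\sqrt{\lambda/\mu}\}\big).$$

The requests fall into $O(\log(1/\epsilon))$ classes:

| Request | Number | Accuracy or resolution |
|---|---|---|
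| Step 1, Grad | $\lceil M2^{-I}\rceil=O(Q(\epsilon))$ | $\delta=\tilde\Theta(\epsilon)$ |
| Step 1, Diff, with $\nu(k)=i<I$ | $O(M2^{-i})$ | $\lambda=\tilde\Theta(\mu2^{-i})$ |
| Step 2, outside Pass | $O(M\Lambda^2)$ | $\lambda=\Theta(\mu)$ |
| Pass, with $\nu(t)=j<H$ | $\tilde O(M2^{-j}/\sqrt\mu)$ | $\lambda=\tilde\Theta(4^{-j})$ |

Here $\mu2^{-i}\ge\epsilon^{1-\chi}$ and $4^{-j}=\tilde\Omega(\mu)$. So each class has $\tilde O(Q(\delta))$ requests, with accuracy within a polylogarithmic factor of some $\delta\in[\epsilon,1]$. By Lemma 1 and (1), the class takes $\tilde O(Q(\delta)t_c(s(\delta)))$ slots. Summing over the classes proves the upper bound.

**Lower bound.** We use the notation of Section A.3.

*The objective.* Let $U\in\mathbb R^{n\times n_0}$ have uniformly random orthonormal columns $u_1,\dots,u_{n_0}$. Let $G=\sup\|\nabla f\|$, and choose a large $R_*\ge(G+1)/\omega$. Define

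$$\pi(x)=\psi_{R_*}(\|x\|)\frac{x}{\|x\|},\qquad F(x)=\frac1{C_1}\Big[f\big(U^\top\pi(x)\big)+\frac\omega2\|x\|^2\Big].$$

The map $\pi$ is the identity on the ball of radius $R_*$. It satisfies

$$\|\pi\|\le2R_*,\qquad\|D\pi\|\le1,\qquad\|D^j\pi\|\le CR_*^{1-j}\quad(2\le j\le r+1).$$

These constants do not depend on $n$, since a $j$-th derivative involves only the span of $x$ and $j$ directions. We take $R_*$ large enough that $\|D^2\pi\|\le1$.

By Lemma 6(a) and the chain rule, Assumption 1a holds for a sufficiently large $C_1$ depending only on $r$. Set $\eta=200C_1\epsilon$.

Let $M$ be the largest power of two for which Lemma 6(b) guarantees Assumption 1b. Then $M=\Theta(\Delta\eta^{-4/3}/(I+1))$. Both $I+1$ and $\Gamma$ are $O(\mathsf L)$. So, for large $C_r$, the hypotheses of the theorem ensure $\eta\le1/8$ and $M\ge2^I\Gamma$.

Write $z=U^\top\pi(x)$. If $\|x\|>R_*$, then $C_1\|\nabla F(x)\|\ge\omega R_*-G\ge1$. Otherwise $C_1U^\top\nabla F(x)=\nabla f(z)+\omega z$. By Lemma 7,

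$$|z_{n_0}|<\ell/2\quad\Longrightarrow\quad\|\nabla F(x)\|>\epsilon.\tag{12}$$

*The oracle.* Fix an integer $K\le n_0\Phi/(8\Gamma)$ and a small $\zeta\in(0,\ell/2)$. For a query $(x,v)$, let $\dot z=U^\top D\pi(x)v$. Without 1d, take $v=0$. With $\mathbf g=\nabla f(z)$ and $\mathbf h=\nabla^2f(z)\dot z$, we have

$$C_1\nabla F(x)=D\pi^\top U\mathbf g+\omega x,\qquad C_1\nabla^2F(x)v=D\pi^\top U\mathbf h+(D^2\pi[v])^\top U\mathbf g+\omega v.$$

The oracle substitutes the following estimate of $(\mathbf g,\mathbf h)$ into these formulas.

1. Let $a\le n_0+1$ be the least index from which all entries of $z$ and $\dot z$ are at most $\zeta$ in absolute value. Set those entries to zero, and compute the resulting pair $(\mathbf g^0,\mathbf h^0)$.
2. If $a\le n_0$, multiply the $a$-th entries of this pair by $s_{j(a)}$ when the mark is at most $1/s_{j(a)}$, and by zero otherwise.
3. Independently, with probability $\phi=1/(10N(K+1))$, add $\phi^{-1}(\mathbf g-\mathbf g^0,\mathbf h-\mathbf h^0)$.

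The answers are unbiased. By Lemma 6(c), and for large $C_1$, step 2 contributes variance at most $(s_j-1)\delta_j^2/4=\sigma^2/4$ to each answer, where $j=j(a)$. For the Hessian-vector answer we use that $\lambda_j=\delta_j$ when $\chi=0$. Step 3 contributes at most $C\zeta^2n_0/\phi$, which is below $\sigma^2/2$ for small $\zeta$. So the oracle satisfies Assumption 1.

*What the workers know.* Fix any algorithm that uses $K$ slots. Regard its output as the query of one more event, which follows all the others. The *level* of an event is the greatest length of a lucky chain preceding it. Levels do not depend on $U$.

Consider an idealized run. At an event of level $l$, the oracle first sets all entries of $z$ and $\dot z$ after the $l$-th to zero, and it always omits step 3. Condition on the seed, the marks and the set of answered queries.

We claim that each query at level $l$ is then a function of $u_1,\dots,u_l$. If this holds for a query, then by Lemma 6(c) its answer depends only on those columns, and possibly on $u_{l+1}$ if the event is $j(l+1)$-lucky. Every event that follows it has level at least $l$, and at least $l+1$ in the lucky case. The claim follows by induction along $\prec$.

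Given $u_1,\dots,u_l$, each later column is uniform on the unit sphere of their orthogonal complement. So at an event of level $l$, and for $a>l$,

$$\mathbb E\big[z_a^2+\dot z_a^2\big]\le\frac{4R_*^2+1}{n-n_0}.$$

None of $R_*,\zeta,n_0,K$ depends on $n$. For large $n$, Markov's inequality and a union bound show that all these entries, at all events, are at most $\zeta$ in absolute value with probability at least $0.9$.

Step 3 is never triggered with probability at least $0.9$. When both of these hold, the real and idealized runs coincide. By Lemma 8, the output has level below $n_0$ with probability at least $0.9$. By (12), the algorithm therefore fails with probability at least $0.7$, averaged over $U$. Some fixed $U$ is at least as hard. Hence

$$\mathcal T\ge\frac1{8\Gamma}\min_c\max_j\,n_02^{-j}\,t_c(s_j).$$

*Comparison with (5).* From the definitions,

$$n_02^{-j}=\begin{cases}(2M/J)\sqrt{\lambda_j}/\ell,&j<J,\\ M\lambda_j/\ell^2,&j\ge J.\end{cases}$$

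In both cases this is $\tilde\Theta(Q(\delta_j))$.

The sequence $\lambda_j$ falls from $\lambda_0\ge1/16$ to $\lambda_{I+J}\le2\eta^{1-\chi}$, with consecutive ratios at most $\max\{4,J^2\}$. So every $\delta\in[\epsilon,1]$ is within a polylogarithmic factor of some $\delta_j$. With (1), this gives the lower bound in (5). ∎

## B Proofs of Corollary 1 and Theorem 2

Let $\Delta=\sigma=1$. By (1), formula (5) becomes

$$\mathcal T=\tilde\Theta\Big(\min_c\sup_{1\le s\le\epsilon^{-2}}\bar Q(s)\,t_c(s)\Big).$$

The function $\bar Q(s)$ is decreasing, and $s\bar Q(s)$ is increasing.

**Proof of Corollary 1.** A worker of rate one minimizes $t_c(s)$ for every $s$. For such a worker,

$$t_c(s)=\Theta\Big(\min\big\{s,\ \max\{\tau,s/\mathsf P\},\ \max\{q\tau,s/(D\mathsf P)\}\big\}\Big).$$

The expression in parentheses is constant on $[\tau,\mathsf P\tau]$ and on $[\mathsf Pq\tau,D\mathsf Pq\tau]$. Elsewhere it is proportional to $s$. Its product with $\bar Q$ is therefore largest at $s=\tau$, $s=\mathsf Pq\tau$ or $s=\epsilon^{-2}$.

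The first two points give the first two terms. The last gives $\epsilon^{-1-\chi}\max\{q\tau,\epsilon^{-2}/(D\mathsf P)\}$, and $q\tau\epsilon^{-1-\chi}$ is dominated by the second term. ∎

**Proof of Theorem 2.** Write $s=\epsilon^{-x}$ with $x\in[0,2]$. Then $\bar Q(s)=\epsilon^{-\mathsf q(x)}$, where

$$\mathsf q(x)=\min\Big\{2-\frac{(1-\chi)x}2,\ \frac53-\frac{(1-\chi)x}4\Big\}.$$

On the mesh, $t_c(s)=\Theta(s^{1/(m+1)})$ in this range. Hence $e_\infty=\max_x[\mathsf q(x)+x/(m+1)]$. Evaluating at the endpoints and at the corner $x=4/(3(1-\chi))$ gives (6).

A group of diameter at most $\tau_l$ contains at most $(3\tau_l)^m$ workers. With $\tau_0=1$, the gathering time of an $h$-level hierarchy is therefore

$$\Omega\Big(\min_{0\le l\le h}\max\{\tau_l,\ s/\tau_l^m\}\Big).$$

Write $\tau_l=\epsilon^{-u_l}$ and $\bar u=2/(m+1)$. Lowering any $u_l>\bar u$ to $\bar u$ only decreases this expression. For $u_l\le\bar u$, nested cubes at a corner of the mesh attain it up to constants. Theorem 1 applied to the slower network gives

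$$e_h=\min_{0=u_0\le u_1\le\dots\le u_h\le\bar u}\ \max_{0\le x\le2}\Big[\mathsf q(x)+\min_l\max\{u_l,\ x-mu_l\}\Big].\tag{13}$$

In particular $e_0=3+\chi$. Equally spaced $u_l$ give $e_h\le e_\infty+2/h$.

*The inequality $e_h>e_\infty$.* We have $\max\{u_l,x-mu_l\}\ge x/(m+1)$, with equality only at $x=(m+1)u_l$. The slopes of $\mathsf q$ lie strictly between $-1$ and $0$. So each point $(m+1)u_l$ is a strict local minimum of the bracket in (13).

Take an $x$ that attains $e_\infty$. The bracket there either exceeds $e_\infty$, or equals it at a strict local minimum. In both cases its maximum exceeds $e_\infty$. The outer minimum in (13) is attained by compactness, so $e_h>e_\infty$.

*The inequality $e_{h+1}<e_h$.* Between consecutive points $(m+1)u_{l-1}$ and $(m+1)u_l$, the bracket peaks at $x=u_l+mu_{l-1}$. Its maximum is therefore the largest of

$$\varphi(u_0,u_1),\ \dots,\ \varphi(u_{h-1},u_h),\ \ 3+\chi-mu_h,\qquad\text{where }\varphi(u,u')=\mathsf q(u'+mu)+u'.$$

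The function $\varphi$ is continuous and strictly decreasing in its first argument. Also $\varphi(0,0)=5/3\le e_\infty<e_h$.

Take an optimal sequence and remove repeated values. Insert a new level just above $0$. The first term is now below $e_h$, and the next term has strictly decreased. This leaves room to raise $u_1$ slightly, which strictly decreases the term after it. Continue in this way up to $u_h$. If $u_h=\bar u$, it need not be raised, because the last term is then at most $e_\infty$.

All terms are now below $e_h$, so $e_{h+1}<e_h$. ∎

For $\chi=0$ and $h=1$, balancing $5/3+3u_1/4$ against $3-mu_1$ gives $e_1=5/3+4/(4m+3)$. These are the single-level values in the table of Section 6.
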